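# Convexification of Symmetric Sets of Bounded Degree and the Limits of Permutation-Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which symmetries of the coordinates make nonconvex sets of bounded degree easy to convexify. First, we consider any subset of a cube described by symmetric polynomials of fixed degree. We show that optimization over its convex hull and separation from it can be carried out, to accuracy $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$. The linear objective and the number of constraints are arbitrary, and the points returned are exactly feasible. Second, we deduce polynomial-time algorithms for convex envelopes of symmetric polynomials, for fixed-rank sparse PCA with symmetric side constraints, and for hulls of sets of matrices with spectral constraints. Third, we prove a converse for every group $G$ of permutations and sign changes. Let $b(G)$ be the least number of blocks into which the variables can be split so that $G$ contains the even permutations of each block. Our algorithm takes time $L^{O(b(G))}$ on inputs of size $L$, while a single $G$-invariant inequality of bounded degree can encode Subset Sum with $\Omega(b(G)^{1/3})$ items.

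**Keywords:** convexification, permutation-invariant sets, degree principle, convex envelopes, permutation groups

## 1 Introduction

We study when symmetry makes the convex hull of a nonconvex set efficiently computable. A set $S\subseteq\mathbb R^n$ is *permutation-invariant* if it is preserved by all permutations of the coordinates. For such a set, Kim, Tawarmalani and Richard [12] proved that

$$\operatorname{conv}(S)=\{x\mid x\text{ is majorized by some }u\in\operatorname{conv}(S\cap\Delta)\},\qquad \Delta=\{u\mid u_1\ge\dots\ge u_n\}.$$

They extended this formula to sign changes and to several independently permuted blocks of variables. They then applied it to sparse norm balls, singular value constraints and monomials, where the hull of $S\cap\Delta$ is generated by few convex pieces.

In general, the formula leaves a nonconvex problem in $n$ variables. Consider the vectors with prescribed mean, variance, skewness and kurtosis. They lie on a sphere, so each is an extreme point of the hull, and sorting does not lower the dimension. Two questions therefore remain. Does permutation-invariance by itself make convexification tractable? Could another group of symmetries do the same? We answer both for sets of bounded degree.

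A *description of degree $d$* consists of a rational box $X\subset\mathbb R^n$, finitely many rational polynomials $f_j$ of degree at most $d$, and a Boolean formula in the conditions $f_j\ge0$. It describes the set $S$ of points of $X$ that satisfy the formula. We consider the following problem.

> **OPT.** Given a description of $S$, a vector $c\in\mathbb Q^n$ and a rational $\varepsilon\in(0,1)$, report that $S$ is empty or return $x\in S$ with $c^\top x\ge\sup_{x'\in S}c^\top x'-\varepsilon$.

The coordinates of $x$ are real algebraic numbers. We write $L\ge n$ for the bit length of the whole input, including $\varepsilon$. Computing the value of OPT is polynomially equivalent to computing distances to $\operatorname{conv}(S)$; see Section 3.

Let $G$ be a group of signed permutation matrices. A description is *$G$-invariant* if every element of $G$ preserves $X$ and each $f_j$. No symmetry is required of $c$. For $B\subseteq[n]=\{1,\dots,n\}$, let $\operatorname{Alt}(B)$ be the group of even permutations of $B$ that fix all other indices.

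**Definition 1.1.** The *block number* $b(G)$ is the least $m$ such that, after changing the signs of some coordinates, $[n]$ has a partition $B_1,\dots,B_m$ with $\operatorname{Alt}(B_j)\le G$ for all $j$.

For example, $m$ independently permuted blocks together with $p$ further variables, as in [12, Theorem 2.4], give $b(G)\le m+p$.

**Theorem 1.1.**

1. *For each fixed $d$, a deterministic algorithm solves OPT for $G$-invariant descriptions of degree $d$ in time $L^{O(b(G))}$. The algorithm is not given $G$.*
2. *For every $G$, Subset Sum with at most $b(G)^{1/3}/10-1$ items reduces to OPT for sets $\{x\in[-5,5]^n\mid f(x)\le0\}$, where $f$ is $G$-invariant and has degree at most $112$. The reduction uses $n^{O(1)}$ bits of advice that depend only on $G$. It runs in time polynomial in $n$ and the instance size, with an absolute exponent.*

Thus one parameter of the group governs the complexity of convexification. Under a standard hardness hypothesis, a class of groups admits quasi-polynomial convexification if and only if its block numbers are polylogarithmic (Corollary 4.1). For classes of permutation groups closed under fixing variables, the problem is either in P or NP-hard (Corollary 4.2).

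The closest earlier result is the degree principle of Timofte [17] and Riener [14]. It reduces feasibility and optimization with a *symmetric* objective to points with boundedly many distinct coordinates. It has been extended to multisymmetric polynomials [8] and used to decide connectivity [15]. A convex hull, however, depends on all linear objectives, and their maximizers can have $n$ distinct coordinates. Already on $\{x\mid\sum_i x_i^4\le1\}$ the optimal value is $(\sum_i|c_i|^{4/3})^{3/4}$, whose algebraic degree can be exponential in $n$.

Other general methods do not give Part 1. Quantifier elimination is exponential in $n$ [2]. The algorithms of [9] concern a fixed number of quadratic forms. Discretization, as in [3], takes time polynomial in $1/\varepsilon$ and satisfies the constraints only approximately. We know of no earlier polynomial-time algorithm for OPT, even for one block and $d=4$. Our conclusion concerns algorithms because exact semidefinite formulations need not exist, even for fixed $n$ [16].

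The proof of Part 1 replaces the points with few distinct coordinates by polynomially many rational maps with boundedly many parameters. These maps approximate a maximizer and reproduce its power sums exactly. For Part 2, we show that a group with a large block number has an invariant tensor of order at most four that couples many variables independently. This step uses one consequence of the classification of finite simple groups.

Section 2 proves Part 1. Section 3 gives the applications to convex hulls, envelopes, sparse PCA and matrices. Section 4 proves Part 2 and the two classifications.

## 2 Optimization over permutation-invariant sets of bounded degree

In this section and the next, $d\ge2$ and $k\ge1$ are fixed, and implied constants may depend on them. For a vector $x$ of any length, let

$$p(x)=\Big(\sum_i x_i,\ \sum_i x_i^2,\ \dots,\ \sum_i x_i^d\Big).$$

Every symmetric polynomial of degree at most $d$ is a function of $p(x)$. The *fiber* of $x\in[0,1]^n$ is $\{x'\in[0,1]^n\mid p(x')=p(x)\}$.

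We use the following algorithm from real algebraic geometry.

**Lemma 2.1** ([2, Theorem 13.22]). *Given $s$ integer polynomials in $\nu$ variables, of degree at most $D\ge2$ and with $\tau$-bit coefficients, one can list all their realizable sign vectors, with a real algebraic point realizing each, in time $(sD)^{O(\nu)}\tau^{O(1)}$.*

The next lemma is a form of the degree principle [14, 17].

**Lemma 2.2.** *Let $J$ be a compact interval and $x\in J^m$. Some $x'\in J^m$ with $p(x')=p(x)$ has at most $d+2$ distinct coordinates.*

*Proof.* Maximize $\sum_i(x_i')^{d+1}$ over the points of $J^m$ with the given power sums. Suppose that a maximizer has $d+1$ distinct coordinates in the interior of $J$. The first $d+1$ power sums have a nonsingular Vandermonde Jacobian in these coordinates. We can then increase the last sum while keeping the others fixed, a contradiction. ∎

When $d$ coordinates are well separated, they can absorb a small error in the power sums.

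**Lemma 2.3.** *There is $\gamma_d\in(0,1]$ with the following property. Let $y_1,\dots,y_d\in[\eta,1-\eta]$ be at mutual distance at least $\eta>0$, and let $\|e\|_\infty\le\gamma_d\eta^d$. Then some $y'\in\mathbb R^d$ satisfies $\|y'-y\|_\infty\le\eta/3$ and $p(y')=p(y)+e$.*

*Proof.* For $a\in\mathbb R^d$, let $\pi_a$ be the monic polynomial of degree $d$ whose complex roots have power sums $a$. By Newton's identities, its coefficients are real polynomials in $a$.

Take $a=p(y)$. At the two points $y_j\pm\eta/3$, the polynomial $\pi_a$ has opposite signs and absolute value at least $(\eta/3)^d$. Since $\|a\|_\infty\le d$ and $\|e\|_\infty\le1$, we have $|\pi_{a+e}-\pi_a|\le C_d\|e\|_\infty$ on $[0,1]$ for a constant $C_d$. Choose $\gamma_d<3^{-d}/C_d$. Then $\pi_{a+e}$ has a root $y_j'$ in each of the $d$ disjoint intervals $[y_j-\eta/3,y_j+\eta/3]$. ∎

The remaining coordinates will be approximated by Newton's method, started from a geometric grid. This way of obtaining doubly logarithmic iteration counts is classical; see [13, 18].

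**Lemma 2.4.** *Let $q$ be a nonconstant real polynomial of degree less than $d$. Let $I$ be an interval of length $\ell>0$ at distance at least $8d\ell$ from every complex root of $q'$. For $t,v_0\in I$, the iterates*

$$v_{j+1}=v_j-\frac{q(v_j)-q(t)}{q'(v_j)}$$

*are defined and satisfy $|v_j-t|\le7^{1-2^j}\ell$.*

*Proof.* The interval $J=[t-\ell,t+\ell]$ is at distance at least $7d\ell$ from the roots $\zeta$ of $q'$. Hence, on $J$,

$$\left|\frac{q''(v)}{q'(v)}\right|=\Big|\sum_\zeta\frac1{v-\zeta}\Big|\le\frac1{7\ell}.$$

It follows that $|q'(u)/q'(v)|\le e^{2/7}<2$ for $u,v\in J$. If $v_j\in J$, Taylor's formula gives $u\in J$ with

$$|v_{j+1}-t|=\frac{|q''(u)|}{2|q'(v_j)|}\,|v_j-t|^2\le\frac{|v_j-t|^2}{7\ell}.$$

Thus $v_{j+1}\in J$, and the bound follows by induction. ∎

A *chart* is a map into $\mathbb R^n$ whose coordinates are quotients of integer polynomials in $O(1)$ real parameters. It is defined wherever its denominators are nonzero. The next theorem plays the role of the degree principle for objectives that are not symmetric.

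**Theorem 2.1.** *Given $A\in\mathbb Q^{n\times k}$ and a rational $\eta\in(0,1/2)$, one can compute in polynomial time a list of charts with the following property. For every $c$ in the range of $A$ and every $x\in[0,1]^n$, the image of some chart contains a point $x'$ with*

$$x'\in[0,1]^n,\qquad p(x')=p(x),\qquad c^\top x'\ge c^\top x-\eta\|c\|_1.$$

The proof distinguishes two kinds of maximizers on a fiber. If the coordinates form few clusters, we compress each cluster by Lemma 2.2. Otherwise, the interior coordinates solve $q(x_i)=c_i$ for a single polynomial $q$. Each equation may have several solutions, but sorting leaves only polynomially many ways to choose among them.

*Proof.* By Lemma 2.1, applied to the forms $(Aw)_i-(Aw)_j$, we can list polynomially many orderings of $[n]$ such that each $c=Aw$ is sorted by one of them. We carry out the construction for each ordering. Relabel so that $c_1\ge\dots\ge c_n$. A *run* is a set of consecutive indices.

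*Charts of the first type.* Split $[n]$ into at most $(d+2)^2$ runs, and set all coordinates in each run equal to one parameter. There are polynomially many such charts.

*Charts of the second type.* Let $N\ge2$ be the least integer with $nd\,2^{-N}\le\gamma_d\eta^d$. For $1\le j<N$, cut $[2^{-j-1},2^{-j}]$ and its reflection about $1/2$ into $8d$ equal parts. Together with $0$ and $1$, the endpoints form a grid $0=u_0<\dots<u_M=1$ with $M=O(N)$, $u_1=1-u_{M-1}=2^{-N}$, and

$$8d\,(u_{s+1}-u_s)\le\min\{u_s,\,1-u_{s+1}\},\qquad 1\le s\le M-2. \tag{1}$$

The parameters are $w\in\mathbb R^k$, the coefficients of a polynomial $q$ of degree less than $d$, numbers $\theta_1,\dots,\theta_{d-2}$, and $y\in\mathbb R^d$. Put $\theta_0=0$, $\theta_{d-1}=1$, and

$$g_{j,s}=\theta_{j-1}+(\theta_j-\theta_{j-1})u_s,\qquad 1\le j\le d-1,\quad 0\le s\le M.$$

We call $[g_{j,0},g_{j,1}]$, $[g_{j,1},g_{j,M-1}]$ and $[g_{j,M-1},g_{j,M}]$ the *left*, *middle* and *right zones* of $j$. We order the zones by $j$, and then as listed. A chart is specified by three choices:

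- $d$ indices, called *pivots*;
- a nonincreasing assignment of the indices to the $3(d-1)$ zones;
- a realizable sign vector of the polynomials $q(g_{j,s})-(Aw)_i$ in the parameters.

There are polynomially many choices, and Lemma 2.1 lists the sign vectors.

The pivot coordinates of the chart are $y_1,\dots,y_d$. Any other coordinate equals $\theta_{j-1}$ if it is assigned to the left zone of $j$, and $\theta_j$ if it is assigned to the right zone. For an index $i$ assigned to the middle zone, take the first $s\in\{1,\dots,M-2\}$ for which the chosen signs of $q(g_{j,s})-(Aw)_i$ and $q(g_{j,s+1})-(Aw)_i$ have a nonpositive product. Coordinate $i$ is the result of $\lceil\log_2N\rceil$ Newton steps for the equation $q(v)=(Aw)_i$, started at $g_{j,s}$. We discard the chart if there is no such $s$ or if a denominator vanishes identically.

To bound the size of a chart, write an iterate as $P/Q$. The next iterate has denominator $Q^{d-1}q'(P/Q)$. Its numerator and denominator are forms of degree $d-1$ in $(P,Q)$, with coefficients linear in the parameters. Each step therefore multiplies the degree and the coefficient bit length by a constant, up to a polynomial additive term. After $\lceil\log_2N\rceil$ steps both are polynomial. The number of parameters is bounded, so the chart can be written out in polynomial time.

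*Correctness.* Let $x^*$ maximize $c^\top x'$ over the fiber of $x$. By the rearrangement inequality, we may assume $x_1^*\ge\dots\ge x_n^*$. It suffices to find a chart point in this fiber within $\ell_\infty$-distance $\eta$ of a maximizer.

Suppose first that $x^*$ does not have $d$ coordinates in $[\eta,1-\eta]$ at mutual distance at least $\eta$. A greedy covering splits $[n]$ into at most $d+1$ runs, each with values in an interval of length at most $\eta$. Apply Lemma 2.2 to each run, with $J$ the convex hull of its values, and sort within the run. The result lies in the fiber, is within $\eta$ of $x^*$, and belongs to a chart of the first type.

Otherwise, choose $d$ such coordinates as pivots. The gradients of the power sums with respect to the coordinates in $(0,1)$ are then linearly independent. Lagrange multipliers give a polynomial $q$ of degree less than $d$ with

$$q(x_i^*)=c_i\qquad\text{whenever }0<x_i^*<1. \tag{2}$$

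If $q$ is constant, the interior coordinates form a run on which $c$ is constant. Applying Lemma 2.2 to this run and sorting it gives another maximizer, which is constant on each of at most $d+4$ runs. A chart of the first type contains it.

Now let $q$ be nonconstant, and choose $w$ with $Aw=c$. Let $\theta_1\le\dots\le\theta_{d-2}$ be the real parts of the roots of $q'$, projected onto $[0,1]$ and padded with zeros if necessary. For each root $\zeta$ of $q'$ and each $t\in[\theta_{j-1},\theta_j]$,

$$|t-\zeta|\ge\min\{t-\theta_{j-1},\ \theta_j-t\}. \tag{3}$$

Assign each index $i$ to the first zone containing $x_i^*$. This assignment is nonincreasing. Consider the chart given by these pivots, this assignment and the sign vector at $(w,q,\theta)$.

A nonpivot coordinate in a left or right zone differs from $x_i^*$ by at most $2^{-N}$. If $i$ is assigned to the middle zone of $j$, then $\theta_{j-1}<x_i^*<\theta_j$. By (3), $q$ is strictly monotone on this interval. By (2), the selected grid interval therefore contains $x_i^*$. Its length is less than $1/7$, and (1) and (3) show that Lemma 2.4 applies. The chart coordinate is thus defined, lies in $[\theta_{j-1},\theta_j]$, and is within $2^{-N}$ of $x_i^*$.

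These changes alter each power sum by at most $nd\,2^{-N}\le\gamma_d\eta^d$. Lemma 2.3 supplies values of $y$, within $\eta/3$ of the original pivots, that restore all $d$ power sums exactly. ∎

Because the power sums are preserved exactly, the same charts serve for every system of symmetric constraints. The next theorem contains Part 1 of Theorem 1.1.

**Theorem 2.2.** *Let $S$ have a $G$-invariant description of degree $d$. Let*

$$F(x)=f_0(x)+h(A^\top x),$$

*where $A\in\mathbb Q^{n\times k}$, and $f_0$ and $h$ are rational polynomials of degree at most $d$, with $f_0$ invariant under $G$ and $h$ convex. In time $L^{O(b(G))}$, one can report that $S$ is empty or find $x\in S$ with $F(x)\ge\sup_SF-\varepsilon$.*

*Proof.* We first find blocks of symmetric variables. Join $i$ and $j$ if, for some $\sigma=\pm1$, the map $(x_i,x_j)\mapsto(\sigma x_j,\sigma x_i)$ preserves $X$, $f_0$ and every polynomial in the description. Choose a spanning forest of this graph, and change the signs of coordinates so that $\sigma=1$ on its edges. The box and these polynomials are now symmetric in the variables of each component.

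There are $m\le(d+1)b(G)$ components. Indeed, let $B$ be a part in Definition 1.1 with $|B|\ge d+2$, and use the signs of that definition. The bounds of $X$ agree on $B$. A monomial of degree at most $d$ omits two variables of $B$, so it has the same orbit under even permutations of $B$ as under all permutations of $B$. Hence $B$ lies in one component. Every other part meets at most $d+1$ components.

After an affine substitution in each component, we may assume $X=[0,1]^n$. Compute a bound $R\ge1$ on the $\ell_1$-norm of the gradient of $h(A^\top x)$ over $X$. Apply Theorem 2.1 to each component, with the corresponding rows of $A$ and with $\eta=\varepsilon/(2R)$.

Let $x\in S$, and let $c$ be the gradient of $h(A^\top x)$ at $x$. It lies in the range of $A$. Theorem 2.1 gives a point $x'$, composed of one chart point per component, that has the same power sums as $x$ in each component and satisfies $c^\top(x'-x)\ge-\varepsilon/2$. Therefore $x'\in S$ and $f_0(x')=f_0(x)$. Convexity of $h$ gives $F(x')\ge F(x)-\varepsilon/2$.

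It remains to search the $L^{O(m)}$ tuples of charts. For each tuple, substitute the charts into the conditions $x\in S$ and $F(x)\ge\tau$. Require the denominators to be nonzero, and clear them using even powers. This gives a formula in $O(m)$ variables, with $L^{O(1)}$ polynomials of degree and coefficient bit length $L^{O(1)}$. Lemma 2.1 decides it and finds a solution in time $L^{O(m)}$. Bisection on $\tau$, to accuracy $\varepsilon/2$, completes the algorithm. ∎

**Remark 2.1.** The box must share the symmetry. Over $\{x\in\prod_i[0,w_i]\mid\sum_i x_i=\tau\}$, the maximum of $\sum_i x_i^2-w^\top x$ is zero if and only if some subset of the $w_i$ sums to $\tau$.

**Remark 2.2.** Under the exponential time hypothesis, the exponent cannot be replaced by $o(b(G))$ for all groups. The $m$-clique problem has a description of degree one in $m$ variables, so this follows from [6].

## 3 Convex hulls, convex envelopes, and sparse PCA

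We pass from optimization to convexification through the ellipsoid method [10, Theorem 4.3.13]. We use it in the following form. A convex function on $\mathbb R^n$ with Lipschitz constant $2^{L^{O(1)}}$ can be minimized to accuracy $\varepsilon$ over a rational ball or cube in polynomial time, given an oracle that evaluates it to any requested precision.

**Corollary 3.1.** *The following can be done in time $L^{O(b(G))}$.*

1. *Given a nonempty $S$ with a $G$-invariant description of degree $d$ and a rational point $\bar x$, compute $\delta=\operatorname{dist}(\bar x,\operatorname{conv}(S))$ to within $\varepsilon$. Also find an inequality $c^\top x\le\beta$, valid for $S$, with $\|c\|_2\le1$ and $c^\top\bar x-\beta\ge\delta-\varepsilon$.*
2. *Given a $G$-invariant polynomial $f$ of degree at most $d$, a $G$-invariant box $X$ and a rational $\bar x\in X$, compute the convex envelope of $f$ over $X$ at $\bar x$ to within $\varepsilon$.*

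*Proof.* We have

$$\delta=\max_{\|c\|_2\le1}\Big\{c^\top\bar x-\sup_{x\in S}c^\top x\Big\}.$$

The expression in braces is concave and Lipschitz, and Theorem 2.2 evaluates it. This proves Part 1.

The envelope at $\bar x$ is the supremum over $c$ of $c^\top\bar x-\max_{x\in X}\{c^\top x-f(x)\}$, which Theorem 2.2 also evaluates. Let $R$ bound the absolute values of the partial derivatives of $f$ on $X$. If $c_i\ge R$, the inner maximum is attained with $x_i$ at its upper bound, so increasing $c_i$ further does not increase the expression. The case $c_i\le-R$ is symmetric. We may therefore maximize over $[-R,R]^n$. ∎

Conversely, $\sup_Sc^\top x$ is the maximum of the concave function $c^\top x-\|c\|_1\operatorname{dist}(x,\operatorname{conv}(S))$ over any ball containing $X$. The hardness results of Section 4 therefore apply to distance computation as well.

We next add sparsity and piecewise polynomial constraints. Cut a rational interval $[l,u]\ni0$ at rational points into at most $d$ pieces. Call $\sum_i\phi(x_i)$ a *statistic* if $\phi$ is continuous and agrees on each piece with a rational polynomial of degree at most $d$.

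**Corollary 3.2.** *Let $S\subseteq[l,u]^n$ be defined by $\operatorname{card}(x)\le K$ and by a Boolean combination of rational polynomial inequalities of degree at most $d$ in statistics. Here $\operatorname{card}(x)$ counts nonzero coordinates, and $K$ is part of the input. Then $h(A^\top x)$, as in Theorem 2.2, can be maximized over $S$ to within $\varepsilon$ in polynomial time. The tasks in Corollary 3.1(1) can also be done for $S$ in polynomial time.*

*Proof.* Add a cut at $0$, and regard $\{0\}$ as one more piece. Let $x\in S$, and let $c$ be the gradient of the objective at $x$. Rearranging $x$ in the order of $c$ preserves feasibility and, by convexity, does not decrease the objective.

As in Theorem 2.1, there are polynomially many orders to consider. For each, enumerate the monotone assignments of indices to pieces that send at least $n-K$ indices to $\{0\}$. Each assignment gives a subset of $S$ with a description of degree $d^2$ that is symmetric within at most $d+2$ blocks. Apply Theorem 2.2, and then argue as in Corollary 3.1. ∎

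Taking $h(v)=\|v\|_2^2$ and the constraint $\sum_i x_i^2\le1$ gives sparse PCA with a covariance matrix $AA^\top$ of fixed rank. That case is due to Asteris, Papailiopoulos and Karystinos [1]. See also [11] for the use of orderings in convex maximization. Corollary 3.2 allows any further constraints of the stated form, such as an $\ell_1$-bound together with prescribed third and fourth moments of the loadings.

As in [12, Section 3.1], results for vectors transfer to matrices.

**Corollary 3.3.** *Let $S\neq\emptyset$ be as in Corollary 3.2. The tasks in Corollary 3.1(1) can be done in polynomial time, in the Frobenius norm, for the set of symmetric matrices whose vector of eigenvalues lies in $S$. If $S$ is also sign-invariant, the same holds for rectangular matrices and their singular values.*

*Proof.* By the trace inequalities of Fan and von Neumann, the support function of the matrix set at $Z$ equals the support function of $S$ at the vector of eigenvalues, or singular values, of $Z$. This vector can be approximated to polynomially many bits in polynomial time, and the support function of $S$ is Lipschitz. The proof of Corollary 3.1 now applies. ∎

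## 4 Sets invariant under other groups

To encode a hard problem, we will hold some variables at chosen values and use them to assign arbitrary weights to other variables. The following quantity measures how many independent weights an invariant polynomial can transmit.

**Definition 4.1.** Let $G$ be a permutation group on $[n]$. Take $r\in\{2,3,4\}$, a $G$-invariant tensor $T:[n]^r\to\mathbb R$, pairwise disjoint sets $C_1,\dots,C_r\subseteq[n]$, and vectors $y^t$ supported on $C_t$ for $3\le t\le r$. The matrix

$$M_{ij}=\sum_{i_3,\dots,i_r}T(i,j,i_3,\dots,i_r)\,y^3_{i_3}\cdots y^r_{i_r},\qquad i\in C_1,\ j\in C_2,$$

is a *coupling matrix of order $r$*. The *coupling rank* $\kappa(G)$ is the largest rank of a coupling matrix.

Disjointness excludes the identity matrix, which is invariant under every permutation group but does not couple different variables.

### 4.1 Groups of small coupling rank

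We use standard facts on permutation groups from [7]. A transitive group is *primitive* if it preserves no nontrivial partition. It is *$t$-transitive* if it is transitive on ordered $t$-tuples of distinct points. We need one consequence of the classification of finite simple groups [5]: *a $4$-transitive group on more than $24$ points contains the alternating group.*

The first lemma is a slightly weaker form of an inequality in [4]. We include a short proof.

**Lemma 4.1.** *Let $T$ be a real tensor of order three. Suppose that the matrices $T(\cdot,\cdot,y)$ and $T(\cdot,v,\cdot)$ have rank at most $\kappa$ for all vectors $y$ and $v$. Then the vectors $T(\cdot,v,y)$ span a space of dimension at most $\kappa+\kappa^2$.*

*Proof.* Put $M(y)=T(\cdot,\cdot,y)$, and choose $y_0$ for which the rank $\rho$ is largest. Let $v_1,\dots,v_\rho$ span a complement of $\ker M(y_0)$. If $v\in\ker M(y_0)$, then $M(y)v$ lies in the image of $M(y_0)$ for every $y$. Otherwise $M(y_0+ty)$ would have rank greater than $\rho$ for small $t\ne0$. Hence every $T(\cdot,v,y)$ lies in the sum of the images of $M(y_0)$ and of the $\rho$ matrices $T(\cdot,v_j,\cdot)$. ∎

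**Lemma 4.2.** *Let $H$ be primitive and not $3$-transitive on a set $\Omega$ of $N\ge3$ points. If its coupling matrices of orders two and three have rank at most $\kappa$, then $N\le128(\kappa+1)^2$.*

*Proof.* We use the inequality $\operatorname{rank}Z\ge\|Z\|_F^2/\|Z\|^2$, where $\|Z\|$ is the spectral norm. Let $\mathbf 1\in\mathbb R^\Omega$ be the vector of ones.

*Case 1: the real representation of $H$ on $\mathbf 1^\perp$ is reducible.* Let $P$ be the orthogonal projector onto any invariant subspace of $\mathbb R^\Omega$, of dimension $u\le N/2$. It is an invariant matrix with constant diagonal $u/N$. The squares of its off-diagonal entries sum to $u-u^2/N\ge u/2$. For a random bipartition $(C_1,C_2)$ of $\Omega$, the $C_1\times C_2$ submatrix has expected squared Frobenius norm at least $u/8$. Its spectral norm is at most one. Therefore

$$u\le N/2\quad\Longrightarrow\quad u\le8\kappa. \tag{4}$$

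Choose a nonzero invariant subspace $U\subset\mathbf 1^\perp$ of dimension at most $N/2$, and put $W=U+\mathbb R\mathbf 1$. Let $W^j$ be the span of the coordinatewise products of $j$ elements of $W$, with $W^0=\mathbb R\mathbf 1$. These are increasing invariant subspaces. Their union is a unital subalgebra of $\mathbb R^\Omega$, so it consists of the functions that are constant on the parts of an invariant partition. It contains a nonconstant function, so by primitivity it equals $\mathbb R^\Omega$.

Take the last $j$ with $\dim W^j\le N/2$. By (4),

$$N/2<\dim W^{j+1}\le\dim W^j\cdot\dim W\le8\kappa(8\kappa+1).$$

*Case 2: the representation on $\mathbf 1^\perp$ is irreducible.* Since $H$ is not $3$-transitive, there is a tuple $a$ of one or two distinct points whose stabilizer is not transitive on the remaining points. Let $r-1$ be the length of $a$. Among the orbits of the stabilizer on the remaining points, choose one, $Y$, with $|Y|\le N/2$. Define

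$$T(i,\pi a)=\mathbf 1_{\pi Y}(i)-|Y|/N\qquad(i\in\Omega,\ \pi\in H),$$

and let $T$ vanish elsewhere. This is a well-defined invariant tensor of order $r$.

Let $Z$ be the matrix of these entries, with rows indexed by $\Omega$ and columns by the orbit of $a$. The symmetric matrix $ZZ^\top$ commutes with $H$ and annihilates $\mathbf 1$. By irreducibility it is a positive scalar on $\mathbf 1^\perp$. Hence $\|Z\|_F^2=(N-1)\|Z\|^2$.

In column $\pi a$, the entries with $i\in\pi Y$ carry a fraction $1-|Y|/N\ge1/2$ of the squared norm. Each of these entries has $r$ distinct indices. Split $\Omega$ randomly into $C_1,\dots,C_r$, and keep the entries whose $t$-th index lies in $C_t$ for all $t$. An entry with distinct indices survives with probability $r^{-r}\ge1/27$. Some resulting submatrix therefore has squared Frobenius norm at least $\|Z\|_F^2/54$, and so has rank at least $(N-1)/54$.

This rank is at most $\kappa$ if $r=2$. If $r=3$, it is at most $\kappa+\kappa^2$ by Lemma 4.1, since permuting the arguments of $T$ preserves invariance. Thus $N\le1+54\kappa(\kappa+1)$. ∎

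We now pass from primitive groups to arbitrary groups. The last part of the proof adapts the usual argument for subdirect products of simple groups.

**Theorem 4.1.** *Let $G$ be a permutation group on $[n]$ and let $\kappa=\kappa(G)$. Then $[n]$ has a partition into at most $387(\kappa+1)^3$ parts $B$, each satisfying $\operatorname{Alt}(B)\le G$.*

*Proof.* Partition each orbit of size at least two into the translates of a minimal block of imprimitivity of size at least two, which may be the whole orbit. We call these sets, and the singletons fixed by $G$, *cells*. The group $G$ permutes the cells, and the setwise stabilizer $G_B$ acts primitively on each cell $B$.

There are $m\le3\kappa+1$ cells. Indeed, lying in the same cell is an invariant relation. Choosing two points in each nonsingleton cell gives an identity coupling matrix, so there are at most $\kappa$ such cells. Every matrix supported on the fixed points is invariant, so there are at most $2\kappa+1$ fixed points.

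Call a cell *large* if it has more than $N_0=128(\kappa+1)^2+1$ points. We show that $\operatorname{Alt}(B)\le G$ for every large cell $B$. Splitting the other cells into singletons then gives at most $mN_0\le387(\kappa+1)^3$ parts. For a group $H$ that preserves $B$, write $H^B$ for the group it induces on $B$.

*Step 1: $G_B^B$ contains $\operatorname{Alt}(B)$.* Suppose not. Then $G_B^B$ is not $4$-transitive.

If it is not $3$-transitive, take $H=G_B^B$ and $\Omega=B$. An $H$-invariant tensor on $B$ extends to a $G$-invariant tensor, by translating it to the cells $\pi B$ and setting all other entries to zero.

If it is $3$-transitive, choose $a_0\in B$, and let $H$ be the group induced on $\Omega=B\setminus\{a_0\}$ by the stabilizer of $a_0$. Then $H$ is $2$-transitive, hence primitive, and is not $3$-transitive. An $H$-invariant tensor $T'$ gives a $G$-invariant tensor of order one higher, defined by $T(\pi\alpha,\pi a_0)=T'(\alpha)$ for $\pi\in G$, and zero elsewhere. Contracting its last argument with the unit vector at $a_0$ recovers $T'$.

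In both cases, the coupling matrices of $H$ of order at most three are coupling matrices of $G$. Lemma 4.2 gives $|B|\le N_0$, a contradiction.

*Step 2: the kernel $G_0$ of the action on cells induces at least $\operatorname{Alt}(B)$.* The group $G_0^B$ is normal in $G_B^B$ and has index at most $m!<|B|!/2$. It is therefore nontrivial, and so contains $\operatorname{Alt}(B)$.

*Step 3: each other cell can be held fixed.* For a cell $B'\neq B$, let $G_0(B')$ be the pointwise stabilizer of $B'$ in $G_0$. It is normal in $G_0$, so the group it induces on $B$ is trivial or contains $\operatorname{Alt}(B)$.

Suppose that it is trivial. Then $G_0^B$ is a quotient of $G_0^{B'}$. Comparing orders gives $|B'|\ge|B|$, so $B'$ is large. By Step 2, $G_0^{B'}$ is alternating or symmetric, and its proper quotients have order at most two. The quotient map is thus an isomorphism, and $|B'|=|B|$.

Since $|B|>6$, this isomorphism is induced by a bijection $\beta:B\to B'$. Consequently, $i\in B$ and $j\in B'$ have the same stabilizer in $G_0$ exactly when $j=\beta(i)$. Having the same stabilizer in $G_0$ is a $G$-invariant relation, because $G_0$ is normal in $G$. Its $B\times B'$ submatrix has rank $|B|>\kappa$, a contradiction.

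*Step 4: all other cells can be held fixed at once.* Suppose that two normal subgroups of $G_0$ each induce at least $\operatorname{Alt}(B)$. So does their commutator, because $\operatorname{Alt}(B)$ is perfect, and the commutator lies in their intersection. By induction, the subgroup of $G_0$ fixing every point outside $B$ induces at least $\operatorname{Alt}(B)$. Thus $\operatorname{Alt}(B)\le G$. ∎

Sign changes cost at most a factor of two. For a group $G$ of signed permutations, let $\bar G$ be the permutation group obtained by forgetting the signs.

**Lemma 4.3.** *We have $\kappa(\bar G)\ge b(G)^{1/3}/10-1$.*

*Proof.* Take the partition of Theorem 4.1 for $\bar G$. Split one point off each part of even size. Consider a remaining part, labeled $\{0,1,\dots,2s\}$.

For $1\le j\le s$, let $\pi_j\in G$ lift the $3$-cycle $(0,\,2j-1,\,2j)$. Then $\pi_j^4$ is the identity outside these three coordinates. On them it is a signed $3$-cycle whose signs have product $+1$. Changing the signs of coordinates $2j-1$ and $2j$ as needed turns it into an ordinary $3$-cycle. These changes involve disjoint pairs, and the resulting cycles generate the alternating group of the part. Hence $b(G)\le774(\kappa(\bar G)+1)^3$. ∎

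### 4.2 Encoding Subset Sum by one invariant inequality

An instance of Subset Sum consists of integers $w_1,\dots,w_\kappa$ and $\tau$. It asks whether $w^\top z=\tau$ for some $z\in\{0,1\}^\kappa$. Shorter instances can be padded with zeros. The next proposition and Lemma 4.3 therefore prove Part 2 of Theorem 1.1.

**Proposition 4.1.** *Given $n^{O(1)}$ bits depending only on $G$, Subset Sum with $\kappa=\kappa(\bar G)$ items reduces in polynomial time to OPT for sets $\{x\in[-5,5]^n\mid f(x)\le0\}$, where $f$ is $G$-invariant and has degree at most $112$.*

*Proof.* Take a nonsingular $\kappa\times\kappa$ coupling matrix $M$ of $\bar G$, with data $r$, $T$, $C_t$ and $y^t$. Its determinant is a nonzero polynomial of degree at most $3n$ in the entries of the $y^t$ and the values of $T$ on orbits. We may therefore take all these numbers in $\{0,\dots,3n\}$. These data are the advice.

Set $y^2=M^{-1}w$ on $C_2$. Add all unused indices to $C_2$, with $y^2_i=0$. Then $T(z,y^2,\dots,y^r)=w^\top z$ for every $z$ supported on $C_1$. For $z\in\{0,1\}^{C_1}$ and a small $\eta>0$, define

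$$x_i(z)=\begin{cases}1+\eta z_i,&i\in C_1,\\ t+\eta y_i^t,&i\in C_t,\ t\ge2.\end{cases}$$

*An invariant polynomial that computes $w^\top z$.* For $1\le t\le r$, let

$$\ell_t(\xi)=\alpha_t(\xi^2-t^2)\prod_{s\in[r]\setminus\{t\}}(\xi^2-s^2)^2,$$

where $\alpha_t$ is chosen so that $\ell_t'(t)=1$. Put

$$F(x)=\sum_{i_1,\dots,i_r}T(i_1,\dots,i_r)\,\ell_1(x_{i_1})\cdots\ell_r(x_{i_r}).$$

This polynomial is $\bar G$-invariant and even in each variable, so it is $G$-invariant. Its degree is at most $r(4r-2)\le56$.

Each $\ell_t$ has a simple zero at $t$ and double zeros at the other points of $[r]$. Hence $F(x(z))$ equals $\eta^rw^\top z$ plus higher powers of $\eta$, whose coefficients are at most exponential in a polynomial of the input size. We can thus compute $\eta\in(0,1/8]$, of polynomial bit length, such that $\eta|y_i^t|\le1/2$ for all $i$ and $t$, and $g=\eta^{-r}F-\tau$ satisfies

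$$|g(x(z))-(w^\top z-\tau)|\le1/8\qquad\text{for all }z. \tag{5}$$

By bounding the gradient of $g$, we can also compute $\sigma\in(0,1/4]$, of polynomial bit length, such that $g$ changes by at most $1/8$ between points of $[0,5]^n$ at $\ell_\infty$-distance at most $\sigma$.

*An objective that selects the points $x(z)$.* Let $\bar x=x(0)$, and define

$$\phi(\xi)=(\xi^2-1)^2\big(\xi^2-(1+\eta)^2\big)^2,\qquad c_i=\phi'(\bar x_i),\qquad \chi_i(\xi)=\phi(\xi)-\phi(\bar x_i)-c_i(\xi-\bar x_i).$$

Then $c_i=0$ on $C_1$. Elsewhere $\bar x_i\ge3/2$ and $c_i>0$. We claim that, for $\xi\ge0$,

$$\chi_i(\xi)\ge\begin{cases}\operatorname{dist}(\xi,\{1,1+\eta\})^4,&i\in C_1,\\ \min\{(\xi-\bar x_i)^2,\,1/16\},&i\notin C_1.\end{cases} \tag{6}$$

The first case holds because $\chi_i=\phi$. For the second, write $\phi=\psi^2$ with $\psi(\xi)=(\xi^2-1)(\xi^2-(1+\eta)^2)$. On $[1+\eta,\infty)$, the function $\psi$ is nonnegative and convex, so $\phi$ is convex. On $[5/4,\infty)$ we also have $\psi'\ge1$, so $\phi''\ge2$ and $\chi_i(\xi)\ge(\xi-\bar x_i)^2$. On $[1+\eta,5/4]$, convexity gives $\chi_i(\xi)\ge\chi_i(5/4)\ge1/16$. On $[0,1+\eta]$, we have $\chi_i(\xi)\ge\chi_i(1+\eta)$, since $\phi\ge0=\phi(1+\eta)$ and $c_i>0$. This proves (6).

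*The instance.* Let

$$f(x)=\sum_i\big(\phi(x_i)-\phi(\bar x_i)\big)+\sigma^4\Big(g(x)^2-\frac1{64}\Big),\qquad S=\{x\in[-5,5]^n\mid f(x)\le0\}.$$

The polynomial $f$ is $G$-invariant and has degree at most $112$. If $w^\top z=\tau$, then (5) shows that $x(z)\in S$, and $c^\top x(z)=c^\top\bar x$.

Suppose instead that the instance has no solution, and let $x\in S$. Replacing each coordinate by its absolute value preserves feasibility and does not decrease $c^\top x$, so assume $x\ge0$. From $f(x)\le0$ we obtain

$$c^\top\bar x-c^\top x\ge\sum_i\chi_i(x_i)+\sigma^4\Big(g(x)^2-\frac1{64}\Big).$$

If $x$ is within $\ell_\infty$-distance $\sigma$ of some $x(z)$, then $|g(x)|\ge3/4$. Otherwise, (6) gives $\sum_i\chi_i(x_i)\ge\sigma^4$. In both cases $c^\top x\le c^\top\bar x-\sigma^4/2$. Solving OPT with $\varepsilon=\sigma^4/8$ therefore decides the instance. ∎

### 4.3 Classification of tractable symmetries

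For a class $\mathcal G$ of groups, let $\mathrm{OPT}(\mathcal G,d)$ be OPT restricted to descriptions of degree $d$ that are invariant under some member of $\mathcal G$.

**Corollary 4.1.** *Assume that, for some $\delta>0$ and all large $s$, deciding 3-SAT instances of size $s$ requires circuits of size $2^{s^\delta}$. For a class $\mathcal G$ of signed permutation groups, the following are equivalent.*

1. *For every $d$, $\mathrm{OPT}(\mathcal G,d)$ is solvable in time $\exp((\log L)^{O(1)})$.*
2. *There is $C$ such that $b(G)\le C(\log 2n)^C$ for every $G\in\mathcal G$ acting on $n$ coordinates.*

*Proof.* The second statement implies the first by Theorem 1.1(1).

Conversely, let $G\in\mathcal G$ have a sufficiently large block number $b\le n$. Subset Sum is NP-complete. Hence, for an absolute constant $\gamma>0$, instances of 3-SAT of size $s=\lfloor b^\gamma\rfloor$ reduce to Subset Sum with at most $b^{1/3}/10-1$ items. By Theorem 1.1(2), they reduce to instances of $\mathrm{OPT}(\mathcal G,112)$ of size $n^{O(1)}$. The first statement, with the advice built in, gives circuits of size $\exp((\log 2n)^{O(1)})$. Therefore $s^\delta\le(\log 2n)^{O(1)}$. ∎

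A permutation group without $3$-cycles has $b(G)\ge n/2$. This applies to the simultaneous permutation of pairs $(x_i,z_i)$. It also applies to the action $Y\mapsto PYP^\top$ of permutation matrices $P$ on symmetric matrices, which is the symmetry of the lifted sets in [12, Section 5]. By Jordan's theorem [7, Theorem 3.3A], it applies to every primitive group other than the alternating and symmetric groups. For all these groups, one invariant inequality encodes Subset Sum with $\Omega(n^{1/3})$ items.

A closure property suggested by branching gives an exact dichotomy. Call a class of permutation groups *closed under fixing variables* if, for each member $G$ and each set $I$ of indices, it contains the group on $I$ formed by the elements of $G$ that fix every index outside $I$.

**Corollary 4.2.** *Let $\mathcal G$ be closed under fixing variables. If $b$ is bounded on $\mathcal G$, then $\mathrm{OPT}(\mathcal G,d)$ is solvable in polynomial time for every $d$. Otherwise, $\mathrm{OPT}(\mathcal G,2)$ is NP-hard.*

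*Proof.* The first claim is Theorem 1.1(1). For the second we use Bochert's argument [7, Theorem 3.3B].

Let $G\in\mathcal G$, and consider the hypergraph formed by the supports of its $3$-cycles. These cycles generate the alternating group on each connected component, so there are at least $b(G)$ components. Let $I$ contain one point from each. No $3$-cycle of $G$ is supported in $I$.

Let $I_0\subseteq I$ be a largest subset that contains the support of no nonidentity element. Suppose that $|I_0|<|I|/2$. Then some $\pi\ne1$ is supported in $I\setminus I_0$. Choose $i$ moved by $\pi$. Some $\pi'\ne1$ is supported in $I_0\cup\{i\}$, and it must move $i$. The two supports meet exactly in $i$, so the commutator of $\pi$ and $\pi'$ is a $3$-cycle supported in $I$. This is a contradiction.

Thus $|I_0|\ge b(G)/2$, and $\mathcal G$ contains the trivial group in every dimension. Subset Sum is then expressed by $x\in[0,1]^n$, $\sum_i x_i(1-x_i)\le0$ and $w^\top x=\tau$. ∎

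## 5 Conclusion

We showed that symmetry within a bounded number of blocks is enough to convexify every set of bounded degree in polynomial time. We also showed that every group of permutations and sign changes with a large block number admits hard instances of bounded degree.

Three limitations remain. The polynomial running time has a large exponent, so the algorithm is not proposed for practical use. The lower bound involves $b(G)^{1/3}$ while the upper bound involves $b(G)$, and we do not know whether every group encodes instances with $\Omega(b(G))$ items. Finally, the classification covers signed permutations only. Corollary 3.3 gives tractable actions of orthogonal groups, and a classification for all compact linear groups is open.
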